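# TRUSTING FEW-STEP IMPORTANCE WEIGHTS WITHOUT COMPUTING THEM: A CERTIFICATE AND A CORRECTION AT COST √d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling with a few-step flow in dimension $d$ needs a Jacobian determinant, which costs $d$ derivative passes per sample. Deployed pipelines substitute a truncated series or a learned prediction, and the resulting error biases the estimate. We show that this error can be certified, and its bias removed, at a cost far below that of evaluating it on a single draw. A reference-free test using $\widetilde O(\sqrt d/\varepsilon^2)$ passes accepts a likelihood code whose error has standard deviation at most $\varepsilon$, and rejects one whose error has mean absolute deviation at least $C\varepsilon$. This cost is optimal up to logarithms. A second procedure estimates any bounded observable under any target for which exact weights have non-degenerate effective sample size. When the error has a bounded exponential moment, it uses $\widetilde O(\sqrt d)$ passes in total and a dimension-free number of target evaluations. In contrast, computing one ratio of exact weights to within one nat takes $\widetilde\Omega(d)$ passes. The results hold at every step budget, for learned as well as exact velocity fields. Their regularity assumption holds with dimension-free constants for well-conditioned flows built from dense networks of bounded depth, with bounded spectral norms and smooth activations.

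## 1 INTRODUCTION

A flow model becomes a consistent estimator of expectations under a Boltzmann target once its samples are reweighted by the model likelihood (Noé et al., 2019). Few-step maps have made the samples cheap (Rehman et al., 2026). The likelihood remains expensive, because a free-form Jacobian takes $d$ passes to assemble however few steps are taken. Large systems therefore rely on surrogates, such as a truncated log-determinant or a network trained to predict it.

Anonymous (2027) separate three errors in such a pipeline: drift from the continuous flow, error of the deployed likelihood at the sample actually produced, and bias of the final estimate. They observe that the second causes the third, and that effective sample size (ESS) can miss it. Their certificate concerns the first error, and holds below an unobservable step size. For the second they give a diagnostic for one surrogate, the truncated series, and a correction that needs that series to converge. This leaves the central question open. *Can an arbitrary likelihood code be checked, and its bias removed, for less than the price of the exact likelihood?*

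The natural approach is to measure the error on some draws. We show that this cannot save more than a logarithmic factor. Self-normalized importance sampling, however, does not need the error of any particular draw. Write the error as a stochastic integral along the Brownian motion that generates the source draw. Its size is governed by the squared norm of the integrand, and a squared norm can be measured with $\sqrt d$ noisy vectors although learning the vector takes $d$. The remaining, linear part of the error can be applied to the sample as a drift without being evaluated.

We make three contributions.

- **A certificate for arbitrary likelihood code.** It costs $\widetilde O(\sqrt d/\varepsilon^2)$ passes and needs no step-size threshold, finer solve, or exact Jacobian (Theorem 4).
- **A correction at the same cost in $d$.** It recovers target expectations without computing any exact weight. The target needs no smoothness, log-concavity, or mixing property (Theorem 6).
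- **Lower bounds against all adaptive algorithms.** The certificate is optimal in $d$ and $\varepsilon$ up to logarithms, and individual weights are quadratically more expensive (Theorem 7).

## 2 RELATED WORK

**Cheap likelihoods.** FALCON (Rehman et al., 2026) reduces the number of determinants, and Normalizing Flow Maps (Ruscio et al., 2026) obtain exact densities through the architecture. Ai et al. (2025) and OuYang et al. (2026) learn the log-density change, which is the kind of code we certify. Stochastic estimators (Hutchinson, 1989; Peng & Gao, 2026) attach a noisy weight to each sample. Theorem 7(ii) implies that unbiased weights of bounded relative variance need $\widetilde\Omega(d)$ passes in the worst case. Markov chain methods in the style of Duane et al. (1987) can avoid determinants, but they rely on mixing and do not certify a likelihood. We know of no earlier certificate for arbitrary likelihood code with cost sublinear in $d$. The $\sqrt d$ bounds for diffusion sampling (Xun & Price, 2026; Chen et al., 2026; Wang & Zhang, 2026) concern a different task, drawing a sample from score queries.

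**Tools we borrow.** The estimator of the log-determinant gradient is standard in flow training (Huang et al., 2021). Inner products of independent batches are the classical route to $\sqrt d$ in mean testing (Bai & Saranadasa, 1996; Ingster & Suslina, 2003). We also use the rotation argument of Maurey and Pisier (Pisier, 1986), Levin's allocation of work across scales (Goldreich, 2017), particle splitting (Del Moral, 2004), and tensor bounds in the style of Mingo & Speicher (2012). Das et al. (2023) exploit the fact that Gaussian steps mask gradient noise. Our lower bounds build on the Gaussian conditioning used for matrix-vector problems (Braverman et al., 2020; Jiang et al., 2021), and the linear bounds in Theorem 7 are close relatives of known bounds for trace estimation.

## 3 PRELIMINARIES

**The map and the deployed likelihood.** Let $T:\mathbb R^d\to\mathbb R^d$ be the whole few-step map, $J=DT$, and $Z\sim\gamma=\mathcal N(0,I)$. The sample $T(Z)$ has density $q$, with $\log q(Tz)=\log\gamma(z)-\log|\det J(z)|$. The deployed code replaces the log-determinant by a function $\ell(z)$. Its error, centered error, and error variance are

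$$\delta=\log|\det J|-\ell,\qquad \tilde\delta=\delta-\mathbb E\,\delta(Z),\qquad V=\mathbb E\,\tilde\delta(Z)^2 .$$

**Weights and ESS.** For a target $p$, the exact weight is $w(z)=p(Tz)/q(Tz)$, and the deployed weight is $w^{\rm dep}=we^{-\delta}$. The latter is available up to a constant, which self-normalization cancels. The population ESS of a weight $w$ is $(\mathbb Ew)^2/\mathbb Ew^2$.

**Cost.** A *pass* returns $T(z)$, or a derivative tensor of $T$ at $z$ of order at most three, contracted with chosen vectors in all slots but one. The same queries are allowed for $\ell$. A pass costs a constant number of runs of the sampler under automatic differentiation. Throughout, $C$ denotes absolute constants.

## 4 A REFERENCE-FREE CERTIFICATE AND CORRECTION AT COST √d

### 4.1 Setting: the regularity that networks already have

**Assumption 1 (regularity).** $T$ is $C^3$, $\ell$ is $C^2$, and the singular values of $J$ lie in $[1/\Lambda,\Lambda]$. For a known $L\ge1$, every $z$, and every unit vector $e$,

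$$\|J^{-1}\partial_eJ\|_F\le L,\qquad |\nabla\delta|\le L\sqrt d,\qquad \|\nabla^2\delta\|_F\le L\sqrt d .$$

By Hadamard's theorem, $T$ is then a diffeomorphism. The assumption does not make the error small: $\delta$ may fluctuate by order $\sqrt d$ nats.

Call a network *regular* if it is built by a bounded number of compositions and sums from affine layers of bounded spectral norm and coordinatewise $C^3$ activations whose first three derivatives are bounded. Its layers may be dense and arbitrarily wide.

**Proposition 1 (networks satisfy the assumption).** Let $T$ be a regular network, or the $K$-step Euler map of a velocity network that is regular uniformly in time. Suppose its singular values lie in $[1/\Lambda,\Lambda]$. Let $\ell$ be the first-order truncation of the Euler log-determinant, or a linear readout of norm $O(\sqrt d)$ from a regular network. Then Assumption 1 holds with $L$ independent of $d$, $K$, and the widths.

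The proof is in App. A.

### 4.2 The error admits a martingale expansion

Let $B$ be a standard Brownian motion in $\mathbb R^d$, and set

$$f_t(x)=\mathbb E\,\tilde\delta(x+\sqrt{1-t}\,Z),\qquad u_t=\nabla f_t,\qquad g(t)=\mathbb E|u_t(B_t)|^2 .$$

**Lemma 2 (expansion).** We have $\tilde\delta(B_1)=\int_0^1u_t(B_t)\cdot dB_t$. The function $g$ is nondecreasing, $V=\int_0^1g$, and $g(1)\le2L\sqrt{dV}$.

### 4.3 Two batches of probes recover a squared norm

A *probe* at $z$ draws $\xi\sim\gamma$, solves $J(z)^\top a=\xi$, and returns

$$G(z,\xi)=\nabla_y\big[a^\top J(y)\xi\big]_{y=z}-\nabla\ell(z).$$

Its mean is $\nabla\delta(z)$. A *batch* $\bar G$ of size $m$ at $(x,t)$ averages $m$ probes at independent points $x+\sqrt{1-t}\,Z_i$, so its mean is $u_t(x)$. For two independent batches, put $Y=\langle\bar G,\bar G'\rangle$.

**Lemma 3 (what a batch can do).** Let $x\sim\mathcal N(0,tI)$, $u=u_t(x)$, and $\mu=(g(1)+2L^2\sqrt d)/m$.

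(i) (Measuring.) $\big|Y-|u|^2\big|\le|u|E_1+E_2$, for nonnegative variables with $\mathbb EE_1^2\le2\mu$ and $\mathbb EE_2\le\mu$.

(ii) (Moving.) For $0<h\le1$ and independent $\zeta\sim\gamma$, let $\Delta(x)$ be the total variation distance, given $x$, between the law of $x+h\bar G+\sqrt h\,\zeta$ and $\mathcal N(x+hu,hI)$. Then $\mathbb E\Delta\le\sqrt{h\mu}+7h\mu$.

At $m\approx\sqrt d$ the batch can be at distance $d^{1/4}$ from $u$. It is nevertheless good enough for both operations. App. B proves the two lemmas.

**Remark 1 (probes and passes).** Chebyshev iteration on $J^\top J$ gives $|J^\top a-\xi|\le\theta|\xi|$ in $O(\Lambda^2\log(2/\theta))$ passes. This moves a probe by at most $\theta L|\xi|^2$, and so changes $Y$ and $\Delta$ by at most $\theta\,\mathrm{poly}(L,d)$ in $L^1$. An inverse-polynomial $\theta$ makes these changes negligible in every estimate below. We therefore count exact probes, each worth $\widetilde O(\Lambda^2)$ passes.

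### 4.4 The certificate and its soundness

**Algorithm 1 (certificate at tolerance $\varepsilon\in(0,1]$).** Let $n=\lceil\log_2(4L\sqrt d/\varepsilon)\rceil$ and $t_j=1-2^{-j}$.

1. Average $\lceil40L^2\sqrt d/\varepsilon^2\rceil$ independent copies of $Y$, with $t=1$, $m=1$, and $x\sim\gamma$. Reject if the average exceeds $4L\varepsilon\sqrt d$.
2. Set $S=0$. For each $j=1,\dots,n$ and each power of two $y\in[1/n,2^n]$, draw $\lceil y\rceil$ points $x\sim\mathcal N(0,t_jI)$. At each $(x,t_j)$ compute $Y$ with $m=\lceil n^2L^2\sqrt d/(\varepsilon^2y)\rceil$. If $Y>2^j\varepsilon^2y^2$, add $\min(y^2,1)$ to $S$.
3. Accept if $S\le7000$, and reject otherwise.

**Theorem 4 (soundness and tightness).** Under Assumption 1, Algorithm 1 uses $O(n^4L^2\sqrt d/\varepsilon^2)$ probes. For an absolute constant $C_0$:

(i) (Soundness.) If $\mathbb E|\tilde\delta|\ge C_0\varepsilon$, it rejects with probability at least $0.8$.

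(ii) (Tightness.) If $\sqrt V\le\varepsilon$, it accepts with probability at least $0.8$.

A majority over $O(\log(1/\alpha))$ runs lowers both error probabilities to $\alpha$.

*Proof idea.* Step 1 bounds $g(1)$, which controls the noise in Lemma 3. The increment of the martingale on $[t_{j-1},t_j]$ is controlled by $2^{-j/2}|u_{t_j}|$. Step 2 looks for common small values of this quantity with large batches, and for rare large values with small batches. See App. C. □

**Corollary 5 (bridge to the bias).** If $w$ and $w^{\rm dep}$ both have ESS at least $\rho$, then for every observable with $|\phi|\le1$, the large-sample limits of the two self-normalized estimates differ by at most $2\sqrt{2\,\mathbb E|\tilde\delta|/\rho}$.

*Proof.* Normalize the weights to mean one and call them $w,\hat w$, so that $w=c\hat we^{\tilde\delta}$. By symmetry assume $c\le1$. Then $|w-c\hat w|\le\max(w,\hat w)\min(1,|\tilde\delta|)$, and Cauchy–Schwarz gives $\|w-c\hat w\|_1\le\sqrt{2\mathbb E|\tilde\delta|/\rho}$. Finally, $|1-c|\le\|w-c\hat w\|_1$. □

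**Interpretation and scope.** One run covers all bounded observables, and it covers draws that were never examined. If $\mathbb E|\tilde\delta|<C_0\varepsilon$, a fresh draw has $|\tilde\delta|\le r$ with probability at least $1-C_0\varepsilon/r$. The certificate checks the likelihood code. It does not detect target mass that the proposal never visits, which is why Corollary 5 has an ESS hypothesis.

### 4.5 From a certificate to a correction

Suppose the code is wrong by an amount of order one. Lemma 2 and Girsanov's theorem give, for bounded $\varphi$,

$$\mathbb E\big[e^{\tilde\delta(Z)}\varphi(Z)\big]=\mathbb E\Big[e^{\frac12\int_0^1|u_t(X_t)|^2dt}\,\varphi(X_1)\Big],\qquad dX_t=u_t(X_t)\,dt+dB_t,\quad X_0=0. \tag{1}$$

The left side contains the factor missing from the deployed weight. The right side requires only the two operations of Lemma 3. We simulate it, splitting particles to keep their weights bounded.

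**Algorithm 2 (one correction tree).** Fix a cap $a\ge2$ and $0<\eta\le1/16$. Let $n$ be least with $(1-\eta)^{n-1}\le\eta/(L\sqrt d)$. Put $t_k=1-(1-\eta)^k$ for $k<n$, $t_n=1$, and $h_k=t_{k+1}-t_k$. All batches have size $m=\lceil L^2\sqrt d/\eta^2\rceil$. Start with one particle at $X=0$, with counter $\hat A=0$ and weight $W=1$. At step $k=0,\dots,n-1$, treat each particle as follows.

1. Compute $Y$ at $(X,t_k)$. Add $h_kY$ to $\hat A$, and multiply $W$ by $e^{h_kY/2}$.
2. If $\hat A>a$, delete the particle. Otherwise, if $W>2$, replace it by two copies of weight $W/2$.
3. Move each remaining particle independently to $X+h_k\bar G+\sqrt{h_k}\,\zeta$, using a fresh batch at $(X,t_k)$.

Pool the final particles of $N$ independent trees and report

$$\widehat\phi=\frac{\sum W\,w^{\rm dep}(X)\,\phi(TX)}{\sum W\,w^{\rm dep}(X)}. \tag{2}$$

**Theorem 6 (reweighting without exact weights).** Suppose Assumption 1 holds and $\mathbb Ee^{2|\tilde\delta|}\le H$. Given $H$ and $\rho,\varepsilon\in(0,1/2]$, one can choose $a,\eta,N$ so that the following holds. For every target whose exact weight has ESS at least $\rho$, and every $|\phi|\le1$, with probability at least $0.9$ we have $|\widehat\phi-\mathbb E_p\phi|\le\varepsilon$ and the whole run uses at most

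$$L^2\sqrt d\,\log(2Ld)\,\big(H/(\rho\varepsilon)\big)^{C}\ \text{ probes}\qquad\text{and}\qquad\big(H/(\rho\varepsilon)\big)^{C}\ \text{ evaluations of }p.$$

*Proof idea.* Since $g$ is monotone, logarithmically many time steps resolve the stochastic integral. Lemma 3(ii) couples the algorithm to a tree that moves with the exact drift. Lemma 3(i) shows that the counter tracks the exponent in (1). Splitting keeps the second moment polynomial in the cap. See App. D. □

## 5 LOWER BOUNDS

**Theorem 7 (certifying and computing).** There is an absolute $c>0$ such that the following hold for all large $d$. They apply to every adaptive randomized algorithm with success probability $2/3$, even when $\ell\equiv0$. In (i) and (ii), the maps satisfy Assumption 1 with $L=1$ and $\Lambda=2$.

(i) For $d^{-1/4}\le\varepsilon\le d^{1/4}$, distinguishing $\sqrt V\le1/d$ from $\mathbb E|\tilde\delta|\ge\varepsilon$ takes at least $c\sqrt d/(\varepsilon^2\log d)$ passes.

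(ii) Given independent $Z,Z'\sim\gamma$, estimating $\delta(Z)-\delta(Z')$ to within $1$ takes at least $cd/\log d$ passes. This holds under the promise $\mathbb Ee^{2|\tilde\delta|}\le1/c$.

(iii) Estimating the same difference to within $c$ takes at least $cd$ passes for the networks $T(z)=z+W\tanh z$ with $\|W\|_{\rm op}\le1/2$.

*Proof idea.* The hard maps have $\delta$ nearly linear, and its coefficients are the traces of about $d/2$ random matrices. After $Q$ queries an algorithm has learned a fraction $Q/d$ of the variance of each trace. Predicting a linear combination therefore needs $Q$ of order $d$. Detecting the common variance needs $d(Q/d)^2\gtrsim1$. See App. E. □

The instances in (ii) satisfy the hypotheses of Theorem 6. On them, at fixed accuracy and ESS, the corrected estimate is asymptotically cheaper than a single ratio of exact weights.

## 6 CONCLUSION

Up to logarithms, certifying a few-step likelihood costs $\sqrt d$ passes and evaluating it costs $d$. Its bias can also be removed with $\sqrt d$ passes, by moving the source draws before reweighting them.

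These are complexity results, and we report no experiments. Bounds on $L$ from spectral norms can be large for deep networks, and the polynomial in Theorem 6 is not optimized. We do not claim that $\sqrt d$ is optimal for correction. The hard maps in Theorem 7(i) satisfy Assumption 1 but are not claimed to be regular networks, so particular architectures may admit cheaper certificates.

## A PROOF OF PROPOSITION 1

Split the slots of a tensor into two nonempty groups, inputs and outputs, and view it as a matrix. Let $\|\cdot\|_\flat$ be the largest operator norm over all such splits.

Suppose $P$ and $Q$ each have at least two slots, and contract one slot of $P$ with one of $Q$. The result has norm at most $\|P\|_\flat\|Q\|_\flat$. Indeed, in any split one factor, say $P$, has a free input slot while the other has a free output slot. Treat the contracted slot as an output of $P$ and an input of $Q$. The resulting matrix is the product of these two matrices, each tensored with an identity.

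The derivative tensors of a coordinatewise activation are diagonal, so their $\flat$-norms equal their largest absolute entries. The chain rule expresses derivatives of a composition as sums of iterated one-slot contractions. Hence the first three derivatives of a regular network have bounded $\flat$-norm. For Euler iterates with $h=1/K$, induction on $r\le3$ gives

$$\|D^rx_{k+1}\|_\flat\le(1+O(h))\|D^rx_k\|_\flat+O(h),$$

so their bounds are uniform in $K$. In particular, $\|J^{-1}\partial_eJ\|_F\le\Lambda\|D^2T\|_\flat=O(1)$.

Call a scalar function *extensive* if its gradient has norm $O(\sqrt d)$ and its Hessian has Frobenius norm $O(\sqrt d)$. We have

$$\partial_e\log|\det J|=\operatorname{tr}(J^{-1}\partial_eJ),$$
$$\partial_e\partial_{e'}\log|\det J|=\operatorname{tr}(J^{-1}\partial_e\partial_{e'}J)-\operatorname{tr}(J^{-1}\partial_eJ\,J^{-1}\partial_{e'}J).$$

The first two traces apply a matrix of bounded operator norm to the identity, whose Frobenius norm is $\sqrt d$. The last is a bilinear form of bounded operator norm on $\mathbb R^d$. Thus $\log|\det J|$ is extensive.

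The same argument shows that the divergence of a regular network is extensive, and so is a linear function of norm $O(\sqrt d)$. Composition with a network or an Euler iterate $F$ preserves the property, because

$$\|\nabla^2(\varphi\circ F)\|_F\le\|DF\|_{\rm op}^2\|\nabla^2\varphi\|_F+\|D^2F\|_\flat|\nabla\varphi|.$$

Up to sign, the first-order truncation is an average of divergences along the iterates. So $\ell$ is extensive in both cases, and therefore so is $\delta$. □

## B PROOFS OF LEMMAS 2 AND 3

### B.1 The expansion

The function $f_t$ solves the backward heat equation, with $f_0(0)=0$ and $f_1=\tilde\delta$. Itô's formula gives the expansion, and the Itô isometry gives $V=\int g$. The process $u_t(B_t)=\mathbb E[\nabla\delta(B_1)\mid B_t]$ is a martingale, so $g$ is nondecreasing.

The Gaussian Poincaré inequality, applied to $\nabla\delta$ given $B_{1-\tau}$, yields $g(1)-g(1-\tau)\le\tau L^2d$. Also $\tau g(1-\tau)\le V$. Hence $g(1)\le V/\tau+\tau L^2d$ for all $\tau\in(0,1]$. Since $V\le g(1)\le L^2d$, we may take $\tau=\sqrt V/(L\sqrt d)$, or let $\tau\to0$ if $V=0$. □

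### B.2 The noise in a batch

Put $\sigma^2(x)=\mathbb E|\nabla\delta(x+\sqrt{1-t}Z)|^2$, whose mean over $x$ is $g(1)$. Write $\bar G=\bar u+\mathsf n$, where $\bar u$ averages the exact gradients at the $m$ sampled points. Given $x$, we have $\mathbb E|\bar u-u|^2\le\sigma^2(x)/m$.

For one probe, $v\cdot(G-\nabla\delta)=\xi^\top P\xi-\operatorname{tr}P$, where $P$ is the symmetric part of $J^{-1}\partial_vJ$ and $\|P\|_F\le L|v|$. Diagonalize $P$ and use $-b-\frac12\log(1-2b)\le2b^2$ for $|b|\le1/4$. It follows that, given the sampled points, $\mathsf n$ is centered and

$$\operatorname{Cov}\mathsf n\preceq\frac{2L^2}mI,\qquad\log\mathbb Ee^{v\cdot\mathsf n}\le\frac{2L^2|v|^2}m\quad\text{for }|v|\le\frac m{4L}. \tag{3}$$

### B.3 Measuring

Let $e=\bar G-u$ and $e'=\bar G'-u$. Given $x$, they are independent and centered. Their common covariance $\Sigma$ satisfies

$$\|\Sigma\|_{\rm op}\le\|\Sigma\|_F\le\big(\sigma^2(x)+2L^2\sqrt d\big)/m.$$

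Take $E_1=|u\cdot(e+e')|/|u|$, with $E_1=0$ if $u=0$, and $E_2=|e\cdot e'|$. Then $\mathbb E[E_1^2\mid x]\le2\|\Sigma\|_{\rm op}$ and $\mathbb E[E_2\mid x]\le\|\Sigma\|_F$. Averaging over $x$ proves (i).

### B.4 Moving

Condition on the sampled points. Put $\mathsf y=\sqrt h\,\mathsf n$ and $s=2L^2h/m$, so that $\mathbb E|\mathsf y|^2\le sd$. The event $\mathcal E=\{s|\mathsf y|^2\le1/8\}$ fails with probability at most $8s^2d$.

Let $F$ be the density, relative to $\gamma$, of the law of $\zeta+\mathsf y$ restricted to $\mathcal E$. With an independent copy $\mathsf y'$, (3) gives

$$\int F^2d\gamma=\mathbb E\big[1_{\mathcal E}1_{\mathcal E'}e^{\mathsf y\cdot\mathsf y'}\big]\le\mathbb E\big[1_{\mathcal E'}e^{s|\mathsf y'|^2}\big]\le1+2s^2d.$$

Thus $\int(F-1)^2d\gamma\le18s^2d$. The total variation distance from the law of $\zeta+\mathsf y$ to $\gamma$ is therefore at most

$$\min\big\{1,\ \tfrac12(\sqrt{18}\,s\sqrt d+8s^2d)\big\}\le7s\sqrt d\le7h\mu.$$

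Replacing $\bar u$ by $u$ shifts a standard Gaussian by $\sqrt h\,|\bar u-u|$, which adds at most $\sqrt{h\mu}$ in expectation. This proves (ii). □

## C PROOF OF THEOREM 4

### C.1 Cost and the first step

There are at most $2n$ thresholds $y$. For fixed $j$, each $y\ge1$ costs $O(n^2L^2\sqrt d/\varepsilon^2)$ probes. The thresholds $y<1$ together cost at most $O(n)$ times that amount. Summing gives the stated total.

In step 1, $\mathbb EY=g(1)$. By (3),

$$\mathbb EY^2\le\mathbb E|\nabla\delta|^4+4L^2g(1)+4L^4d\le5L^2d\,g(1)+4L^4d.$$

Chebyshev's inequality now gives two conclusions, each with probability at least $0.9$. Step 1 passes if $g(1)\le2L\varepsilon\sqrt d$, and it rejects if $g(1)>8L\varepsilon\sqrt d$. By Lemma 2, the first case holds whenever $V\le\varepsilon^2$. For both claims we may therefore assume

$$g(1)\le8L\varepsilon\sqrt d. \tag{4}$$

### C.2 What the score measures

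Define

$$v_j=2^{-j/2}|u_{t_j}(B_{t_j})|/\varepsilon,\qquad\psi(y)=\min(y,y^2),\qquad\Psi=\sum_{j=1}^n\mathbb E\psi(v_j).$$

Note that $v_j\le2^n$. Fix $(j,y)$ and let $r=2^{j/2}\varepsilon y$. Call a comparison *wrong* if $|u|\le r/2$ and $Y>r^2$, or if $|u|\ge2r$ and $Y\le r^2$. By Lemma 3(i), this requires $E_1>r/4$ or $E_2>r^2/2$, which has probability at most $34\mu/r^2$. By (4), $\mu\le10\varepsilon^2y/n^2$. So a comparison is wrong with probability at most $340/(n^2y)$.

The comparisons at $(j,y)$ carry total score $\psi(y)\le y$, and there are at most $2n^2$ pairs. Wrong comparisons thus affect $\mathbb ES$ by at most $680$:

$$\sum_{j,y}\psi(y)\,\mathbb P(v_j\ge2y)-680\ \le\ \mathbb ES\ \le\ \sum_{j,y}\psi(y)\,\mathbb P(v_j>y/2)+680. \tag{5}$$

Moreover, $S$ is a sum of independent variables in $[0,1]$, so $\operatorname{Var}S\le\mathbb ES$.

### C.3 Tightness

Monotonicity of $g$ gives $\sum_j2^{-j}g(t_j)\le2V$. If $V\le\varepsilon^2$, then $\sum_j\mathbb Ev_j^2\le2$. Since $\sum_{y<2v}y^2\le16v^2/3$, (5) gives $\mathbb ES\le691$. Markov's inequality and C.1 prove (ii).

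### C.4 Soundness

If $v_j\ge4/n$, some threshold lies in $(v_j/4,v_j/2]$ and has $\psi(y)\ge\psi(v_j)/16$. Smaller values contribute at most $16/n$ to $\Psi$. Hence

$$\mathbb ES\ge\Psi/16-681. \tag{6}$$

It remains to bound $\mathbb E|\tilde\delta|$ in terms of $\Psi$. Fix $j$ and put $h=2^{-j}$, $x=B_{t_{j-1}}$, and $\zeta=(B_{t_j}-x)/\sqrt h$. For a bounded vector field $b$ and an independent $\zeta'\sim\gamma$, define

$$\mathcal R_j[b]=\mathbb E_{\zeta'}\int_0^{\pi/2}\sqrt h\;b\big(x+\sqrt h(\zeta\sin\theta+\zeta'\cos\theta)\big)\cdot(\zeta\cos\theta-\zeta'\sin\theta)\,d\theta .$$

For each $\theta$, the two rotated vectors are independent standard Gaussians. So $\mathcal R_j[b]$ has mean zero given the path up to $t_{j-1}$, and

$$\|\mathcal R_j[b]\|_{L^k}\le\tfrac\pi2\big\|\sqrt h\,b(B_{t_j})\big\|_{L^k},\qquad k=1,2.$$

By the fundamental theorem of calculus, $\mathcal R_j[u_{t_j}]=f_{t_j}(B_{t_j})-f_{t_{j-1}}(B_{t_{j-1}})$.

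Split $u_{t_j}$ according to whether $2^{-j/2}|u_{t_j}|\le\varepsilon$. The small parts give orthogonal martingale differences, whose sum has $L^2$ norm at most $\frac\pi2\varepsilon\sqrt\Psi$. The sum of the large parts has $L^1$ norm at most $\frac\pi2\varepsilon\Psi$. The last increment, from $t_n$ to $1$, has variance at most $2^{-n}g(1)\le2\varepsilon^2$. Therefore

$$\mathbb E|\tilde\delta|\le\varepsilon\Big(\tfrac\pi2\big(\sqrt\Psi+\Psi\big)+\sqrt2\Big).$$

If $\mathbb E|\tilde\delta|\ge C_0\varepsilon$ with $C_0$ large enough, (6) gives $\mathbb ES\ge14000$. Then $\mathbb P(S\le7000)\le4/\mathbb ES<0.1$, which proves (i). □

## D PROOF OF THEOREM 6

We use $V\le H$ and $g(1)\le2L\sqrt{Hd}$, which give $\mu\le4H\eta^2$. Put $\kappa=\eta^{1/4}\le1/2$.

### D.1 A reference line

A *line* is a sequence $(X_0,Y_0,X_1,Y_1,\dots,X_n)$ of positions and measurements. Under the reference law, written $\mathbb P$ and $\mathbb E$, we have $X_k=B_{t_k}$, and $Y_k$ is measured at $(X_k,t_k)$. Define the following functions of a line:

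$$U_k=u_{t_k}(X_k),\qquad F_k=f_{t_k}(X_k),\qquad M_k=\sum_{j<k}U_j\cdot(X_{j+1}-X_j),\qquad R_k=F_k-M_k,$$
$$A_k=\sum_{j<k}h_j|U_j|^2,\qquad\hat A_k=\sum_{j<k}h_jY_j.$$

Let $\Delta_k$ be the distance in Lemma 3(ii) at $(X_k,t_k)$ with step $h_k$. A line has a *fault* at step $k\le n$ if $|R_k|>\kappa$. For $k<n$ it also has a fault if

$$h_k|U_k|^2>\tfrac12\qquad\text{or}\qquad\sum_{j\le k}\Big(h_j\big|Y_j-|U_j|^2\big|+\Delta_j\Big)>\kappa .$$

We claim that

$$\mathbb P(\text{some fault})\le CH\kappa. \tag{7}$$

First, $R_k$ is a martingale. The Itô isometry and summation by parts give

$$\mathbb ER_n^2\le\sum_kh_k\big(g(t_{k+1})-g(t_k)\big)\le2\eta\sum_kh_kg(t_k)+h_{n-1}g(1)\le4H\eta.$$

Here we used $h_{k-1}-h_k\le2\eta h_k$ for $k\le n-2$, and $h_{n-2}\le2\eta h_{n-1}$. Doob's inequality bounds the probability of the first kind of fault by $4H\eta/\kappa^2$.

Second, for $k\le n-2$,

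$$\mathbb E[\tilde\delta(B_1)^2\mid X_k]\ge(1-t_k)|U_k|^2=h_k|U_k|^2/\eta.$$

Doob's inequality bounds the probability of the second kind of fault at these steps by $2\eta V$. At $k=n-1$, Markov's inequality gives $2h_{n-1}g(1)\le4H\eta$.

Third, $\sum_k\sqrt{h_k}\le3/\sqrt\eta$. By Lemma 3, the full sum in the last condition has mean at most $\sqrt{2\mu V}+8\mu+3\sqrt{\mu/\eta}\le CH\sqrt\eta$. Markov's inequality completes the proof of (7).

### D.2 Exponential moments

Let $\nu$ be the first step $k$ with a fault or with $\hat A_{k+1}>a$, and let $\nu=n$ if there is none. Then $A_\nu\le a+1$. For $k<\nu$ we have $|M_k|\le|F_k|+1$ and $h_k|U_k|^2\le1/2$. Thus, for $|r|\le2$ and $k<\nu$, the conditional mean increment of $e^{rM_k}$ is

$$e^{rM_k}\big(e^{r^2h_k|U_k|^2/2}-1\big)\le Ce^{2|F_k|}\,h_k|U_k|^2.$$

Doob's inequality gives $\mathbb E\max_ke^{2|F_k|}\le4H$. Summing the increments, we obtain

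$$\mathbb Ee^{rM_\sigma}\le CaH\qquad\text{for all stopping times }\sigma\le\nu\text{ and all }|r|\le2. \tag{8}$$

### D.3 The ideal tree

The *ideal tree* follows Algorithm 2 with two changes. Moves are drawn from $\mathcal N(X_k+h_kU_k,h_kI)$, and a particle is removed at its first fault, before it splits or moves.

Let $i_k$ count the splittings on a line before step $k$, and put $\Theta_k=2^{i_k}e^{M_k-A_k/2}$. An ideal move has density $\exp(U_k\cdot(X_{k+1}-X_k)-h_k|U_k|^2/2)$ relative to a reference move. Induction on $k$ therefore gives, for any nonnegative function $\Phi$ of the line up to step $k$,

$$\mathbb E_{\rm tree}\sum_{\text{particles entering step }k}\Phi=\mathbb E\big[1_{\nu\ge k}\,\Theta_k\Phi\big]. \tag{9}$$

On $\{\nu\ge k\}$, the weight $W_k=2^{-i_k}e^{\hat A_k/2}$ lies in $[1/2,2]$. For the upper bound, a fault-free step multiplies it by at most $e^{1/2}<2$ before splitting. For the lower bound, it is at least $1$ initially and after each split, and $\hat A$ can subsequently fall by at most $\kappa$. Since $W_k\Theta_k=e^{M_k+(\hat A_k-A_k)/2}$, it follows that

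$$e^{M_k}/3\le\Theta_k\le3e^{M_k}. \tag{10}$$

Equations (7)–(10) have three consequences.

- The expected population at each step is at most $CaH$.
- The expected number of faults is at most $3\mathbb E[e^{M_\nu};\text{ some fault}]\le CH\sqrt{a\kappa}$, by Cauchy–Schwarz.
- The expected sum of $\Delta_k$ over all moves is at most $6\mathbb E\sum_{k<\nu}e^{M_k}\Delta_k\le CH\kappa$.

Couple the actual and ideal trees optimally, one move at a time. They coincide unless a fault occurs or a coupling fails. This has probability at most

$$CH\sqrt{a\kappa}. \tag{11}$$

### D.4 Bias and variance

Normalize $w$ so that $\mathbb Ew=1$ and $\mathbb Ew^2\le1/\rho$. Give each surviving ideal particle the weight $\omega=w(X_n)/\Theta_n$. Its weight in (2) is a common constant times

$$W_n\,w(X_n)e^{-\tilde\delta(X_n)}=\omega\,e^{(\hat A_n-A_n)/2-R_n}\in\big[e^{-2\kappa}\omega,\ e^{2\kappa}\omega\big]. \tag{12}$$

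By (9), $\mathbb E_{\rm tree}\sum\omega\,\phi(TX_n)=\mathbb E[w(B_1)\phi(TB_1);\text{ the line survives}]$. A fault-free line is deleted only if $A_n>a-1$, and $\mathbb EA_n\le V$. By Cauchy–Schwarz, this mean is within

$$\beta=\sqrt{CH(\kappa+1/a)/\rho}$$

of $\mathbb E_p\phi$.

Next truncate $w$ at a level $b$. The discarded weight has mean at most $1/(\rho b)$. Let $\Xi=\sum(w(X_n)\wedge b)/\Theta_n$, summed over survivors. We bound $\mathbb E_{\rm tree}\Xi^2$ by separating diagonal terms from pairs.

By (8)–(10), the diagonal terms contribute at most $3b^2\mathbb Ee^{-M_\nu}\le CaHb^2$. Every other pair descends from a unique split, say at step $k$. Given the history of that split, the two subtrees are independent, and each contributes at most $b/(2\Theta_k)$ in expectation. Let $\sigma_i$ be the step of the $i$th split on the reference line, capped at $\nu$. By (9), all $i$th splits together contribute at most $3b^2\mathbb Ee^{-M_{\sigma_i}}\le CaHb^2$. A line splits at most $a$ times, because its $i$th split requires $2^i<e^{a/2}$. Hence

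$$\mathbb E_{\rm tree}\Xi^2\le Ca^2Hb^2.$$

The average of $\sum\omega\phi$ over $N$ ideal trees is therefore within

$$\beta+\frac2{\rho b}+Cab\sqrt{H/N} \tag{13}$$

of $\mathbb E_p\phi$ in $L^1$. The same bound holds for $\phi\equiv1$.

### D.5 Choice of parameters

With sufficiently large absolute constants, choose in order

$$a=\frac{CH}{\rho\varepsilon^2},\qquad b=\frac C{\rho\varepsilon},\qquad N=\Big\lceil\frac{Ca^2Hb^2}{\varepsilon^2}\Big\rceil,\qquad\kappa=\frac1{CaH^2N^2},\qquad\eta=\kappa^4.$$

By (11), all $N$ trees agree with their ideal versions with probability at least $0.99$. By (13) and Markov's inequality, the ideal numerator and denominator are within $\varepsilon/8$ of $\mathbb E_p\phi$ and $1$ with probability at least $0.98$. On these events, (12) gives $|\widehat\phi-\mathbb E_p\phi|\le\varepsilon$.

The ideal trees account for at most $CNaHnm$ probes and $CNaH$ final particles in expectation, where $n=O(\eta^{-1}\log(Ld/\eta))$. The target is evaluated once per final particle. Markov's inequality gives both cost bounds with probability at least $0.98$. □

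## E PROOF OF THEOREM 7

### E.1 The hard maps

Let $d=2n$. For odd $d$, append a coordinate on which $T$ is the identity. Write $z=(x,y)\in\mathbb R^n\times\mathbb R^n$.

Under the law $\mathbb P_s$, take independent $n\times n$ matrices

$$\Gamma_i=\Gamma_i^\circ+\theta_iI/\sqrt n,\qquad i=1,\dots,n.$$

Here $\Gamma_i^\circ$ is the traceless part of a matrix with independent standard Gaussian entries, and $\theta_i\sim\mathcal N(0,s^2)$ is independent of it. Under $\mathbb P_1$, all entries are independent standard Gaussians.

Fix a small constant $b>0$, and put $A(x)=(b/n)\sum_ix_i\Gamma_i$. Let $P_k$ be the Taylor polynomial of the exponential of degree $k=\lceil3\log_2d\rceil$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,4]$ and $0$ on $[9,\infty)$. Define

$$T(z)=z+\chi(|z|^2/n)\,\big(0,\ (P_k(A(x))-I)y\big).$$

We use only $s=O(d^{1/4})$. With probability $1-o(1)$,

$$\sup_{|e|=1}\Big\|\sum_ie_i\Gamma_i\Big\|_{\rm op}\le C\sqrt n,\qquad\frac s2\le\frac{|\theta|}{\sqrt n}\le2s. \tag{14}$$

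For $s=1$, the first bound follows from a Gaussian union bound over nets of three unit spheres. Changing $s$ adds $O(1+s)$.

On (14), $T(z)=z+\sqrt n\,\Phi(z/\sqrt n)$, where the first three derivatives of $\Phi$ have norm at most $Cb$ as multilinear maps, uniformly in $k$. Hence, for unit $e,e'$,

$$\|J-I\|_{\rm op}\le Cb,\qquad\|\partial_eJ\|_{\rm op}\le Cb/\sqrt n,\qquad\|\partial_e\partial_{e'}J\|_{\rm op}\le Cb/n.$$

For small $b$, the trace formulas of App. A give Assumption 1 with $L=1$ and $\Lambda=2$.

On $|z|^2\le4n$, the Jacobian is block triangular and $\|A(x)\|_{\rm op}\le1/2$. Summing over eigenvalues gives

$$\delta(z)=\log\det P_k(A(x))=\operatorname{tr}A(x)+O(n2^{-k})=b\,\theta\cdot x/\sqrt n+O(d^{-2}). \tag{15}$$

The complement has Gaussian measure at most $e^{-n/4}$, and there $|\delta|\le Cbn$. So (15) also holds in $L^2(\gamma)$. For small $b$ and constant $s$, the same bounds show that $\mathbb Ee^{2|\tilde\delta|}$ is bounded by a constant.

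### E.2 What an algorithm sees

Give the algorithm a stronger oracle. A *block query* $v$ returns $\Gamma_iv$ and $\Gamma_i^\top v$ for every $i$. Horner's rule evaluates $T$ with $k$ products by $A(x)$. Automatic differentiation of this program computes any pass with $O(k)$ operations of the forms $A(e)v$, $A(e)^\top v$, and $(v'^\top\Gamma_iv)_{i\le n}$. Each needs one block query. So a pass costs $O(\log d)$ block queries.

Fix the algorithm's randomness, and suppose it makes $Q\le n/2$ block queries. By linearity we may take them to be orthonormal vectors $v_1,\dots,v_Q$, chosen adaptively. Put $S_i=\sum_jv_j^\top\Gamma_iv_j$.

Under $\mathbb P_1$, the compressions of the $\Gamma_i$ to the orthogonal complement of the past queries are independent standard Gaussian matrices, conditionally on the past answers. This follows by induction from rotation invariance. Hence the $S_i$ are independent $\mathcal N(0,Q)$ variables. The variables $\operatorname{tr}\Gamma_i-S_i$ are independent $\mathcal N(0,n-Q)$ variables and are independent of the transcript.

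Since $\operatorname{tr}\Gamma_i=\sqrt n\,\theta_i$, the transcript is conditionally independent of $\theta$ given $S$, and

$$S_i\mid\theta\ \sim\ \mathcal N\big(Q\theta_i/\sqrt n,\ Q(1-Q/n)\big)\qquad\text{independently}. \tag{16}$$

The law $\mathbb P_s$ reweights $\mathbb P_1$ by a function of $\theta$ alone. So (16) holds for every $s>0$, and the law of the transcript given $(S,\theta)$ depends on neither $\theta$ nor $s$.

### E.3 Certifying

Compare $s_0=d^{-2}$ with $s_1=4\varepsilon/b$. By (14) and (15), with probability $1-o(1)$ the first gives $\sqrt V\le1/d$, and the second gives $\mathbb E|\tilde\delta|\ge\varepsilon$.

Under $\mathbb P_s$, the $S_i$ are independent centered Gaussians of variance $Q(1-Q/n+s^2Q/n)$. The two variances have ratio $1+r$ with $0\le r\le2s_1^2Q/n$. The Kullback–Leibler divergence between the transcript laws is therefore

$$\frac n2\Big(\log(1+r)-\frac r{1+r}\Big)\le\frac{nr^2}4\le\frac{s_1^4Q^2}n.$$

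By Pinsker's inequality, success probability $2/3$ requires $Q=\Omega(\min\{n,\sqrt n/s_1^2\})$. In the stated range this is $\Omega(\sqrt d/\varepsilon^2)$, which proves (i).

### E.4 Computing

Take $s=20/b$, and include $Z=(x,y)$ and $Z'=(x',y')$ in the fixed randomness. By (16), the posterior of $\theta$ has independent Gaussian coordinates of precision $s^{-2}+Q/(n-Q)$. If $Q\le n/(2s^2)$, their variances are at least $s^2/2$.

With probability $1-o(1)$, both draws lie in the ball where (15) holds, and $|x-x'|^2\ge n$. Then $b\,\theta\cdot(x-x')/\sqrt n$ has posterior variance at least $200$. No estimate is within $1+o(1)$ of it with probability above $0.1$. This proves (ii).

### E.5 One hidden layer

Let $W=b\Gamma/\sqrt d$, where $\Gamma$ is a standard Gaussian $d\times d$ matrix and $b$ is small. A pass takes $O(1)$ products with $W$ or $W^\top$. Condition on $Z,Z'$, and let $D,D'$ be the diagonal matrices of $\tanh'$ at these points. With probability $1-o(1)$, we have $\|D-D'\|_F^2\ge c_1d$ for an absolute $c_1>0$. Write

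$$\delta(Z)-\delta(Z')=\operatorname{tr}\big(W(D-D')\big)+r(\Gamma).$$

On the convex set $\|\Gamma\|_{\rm op}\le3\sqrt d$, which has probability $1-o(1)$, the gradient in $W$ of $\log\det(I+WD)-\operatorname{tr}(WD)$ has operator norm at most $Cb$. Thus $r$ is $Cb^2$-Lipschitz there in Frobenius norm. Apply Gaussian concentration to a Lipschitz extension. It shows that, with probability at least $0.98$, $r$ is within $Cb^2$ of a number depending only on $Z,Z'$.

After $Q\le c_1d/4$ two-sided queries, let $\Pi$ project onto their orthogonal complement. As in E.2, the linear term is conditionally Gaussian, with variance

$$\frac{b^2}d\|\Pi(D-D')\Pi\|_F^2\ge\frac{b^2}d(c_1d-2Q)\ge\frac{c_1b^2}2.$$

An estimate is therefore accurate to $b^2$ with probability at most $0.03+O(b)$. Choosing $b$ small proves (iii). □
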